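# THE EXACT PRICE OF SPATIAL AGGREGATION IN KULLBACK–LEIBLER LOSS FOR ONE-PARAMETER EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Local likelihood estimates are computed on nested windows of geometrically growing sizes $N_1<\dots<N_K$. We ask how small the $L^r$-norm of $N_k\mathcal K(\widehat\theta,\theta)$ can be made, simultaneously for all windows $k$ on which the regression function equals $\theta$. For doubling windows and the least favorable $N_1$, the answer is asymptotically $rA\log(N_K/N_1)$, where $A=\sup\mathcal K(\theta',\theta)/\mathcal K(\theta,\theta')$. Under the "small modeling bias" condition the same holds within a factor of two. Hence a logarithmic oracle inequality is possible if and only if $A<\infty$. If the Fisher information varies by a factor $\varkappa^2$, the sharp constant is $r\varkappa$. It is attained by a stagewise procedure that runs from the largest window to the smallest. In the worst case, the procedure of Belomestny and Spokoiny needs order $\varkappa^2$, whatever its critical values. For class probabilities in $[1/N_K,1-1/N_K]$ and $N_1\gg\log N_K$, the price is a squared logarithm. For an unrestricted volatility and fixed $N_1$, it is a power of $N_K$.

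## 1. Introduction

This paper determines the best possible form of the oracle inequality for pointwise aggregation of local constant likelihood estimates. It identifies the property of the exponential family on which such an inequality depends, and computes the price of aggregation in two standard models that lack this property.

A logarithmic payment for pointwise adaptation goes back to Lepski [8] and Brown and Low [4]. Exact constants in the Gaussian model were found by Lepski and Spokoiny [9] and Tsybakov [14]; see Shihab and Habib [12] for a recent treatment of the worst-case normalized risk. For exponential families, Polzehl and Spokoiny [10] proved that a local estimate $\widetilde\theta$ based on $N$ homogeneous observations satisfies $\mathbf P(N\mathcal K(\widetilde\theta,\theta)>z)\le2e^{-z}$. This bound is the same for every family.

Belomestny and Spokoiny [2] used it to combine a sequence of such "weak" estimates by *spatial stagewise aggregation* (SSA). They showed that the aggregate loses only a logarithmic factor, provided that the Fisher information varies by a bounded factor $\varkappa^2$. Their proof gives a factor of order $\varkappa^4\log(N_K/N_1)$. Related procedures were studied by Spokoiny [13] for volatility and by Puchkin and Spokoiny [11] for multiclass problems. Gaussian lower bounds explain the logarithm, but they say nothing about $\varkappa$, which is infinite for the full Bernoulli, Poisson and volatility families.

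Our starting point is that the two directions of the Kullback–Leibler divergence play different roles. Suppose that the parameter equals $\theta$ in a small window and $\theta'$ outside. The chance of noticing this is governed by $\mathcal K(\theta,\theta')$. The loss for overlooking it is $\mathcal K(\theta',\theta)$. The price of aggregation therefore depends on the ratio of the two.

The procedure that attains this price is simple. It starts from the weak estimate of the *largest* window. It then visits the smaller windows in turn, and each time moves the current value just far enough to enter the likelihood confidence interval of that window. Its critical values do not depend on the family.

Write $L=\log(N_K/N_1)$. For doubling windows and locally constant regression functions, our results are as follows.

- The price, maximized over $N_1$, is $(1+o(1))rAL$, where $A$ is the supremum of the ratio above (Theorem 5.4).
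- Always $A\le\varkappa$. In one example the optimal price is $(1+o(1))r\varkappa L$, while optimally tuned SSA pays order $\varkappa^2L$ (Theorem 5.5).
- For binary responses with probabilities in $[1/N_K,1-1/N_K]$ and $N_1/L\to\infty$, the price is $(1+o(1))rL^2$ (Theorem 4.1). The value $\theta=1/2$ is not least favorable for calibrating SSA in this model (Theorem 4.2).
- For gamma responses with shape $\nu$ and fixed $N_1$, the price is $N_K^{r/(r+\nu N_1)}$ up to a logarithm (Theorem 4.3).

The lower bounds on the price apply to all estimates, whether or not they are built from the weak ones. The oracle inequality behind the upper bounds allows general weights and modeling bias. All results concern the loss $\mathcal K(\widehat\theta,\theta)$ used in [2], Corollary 5.5. We make no claim about the reversed loss or the misclassification error.

Section 2 introduces the model and the tools, and Section 3 describes the method. Section 4 treats the two applications, and Section 5 contains the general theory. The longer proofs are in the Appendix.

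## 2. Local constant modeling and the price of aggregation

Let $P$ be a nondegenerate measure on $\mathbb R$ such that $\psi(\eta)=\log\int e^{\eta y}P(dy)$ is finite on an open interval. Let $M$ be the image of this interval under $\psi'$, and let $C$ be the inverse of $\psi'$. The distribution $P_\theta$ with mean $\theta\in M$ has $P$-density $p(y,\theta)=\exp\{yC(\theta)-\psi(C(\theta))\}$. Its Fisher information is $I(\theta)=C'(\theta)=1/\operatorname{Var}_\theta Y$. The Kullback–Leibler divergence is
$$\mathcal K(x,y)=\mathbf E_x\log\frac{p(Y,x)}{p(Y,y)}=\int_y^x\{C(s)-C(y)\}\,ds .$$
It is convex in $x$, and it increases when either argument moves away from the other.

We observe independent $Y_i\sim P_{f(X_i)}$ at distinct design points. The unknown function $f$ takes values in a set $\Theta$ that satisfies the following condition.

**(C1)** $\Theta\subseteq M$ is an interval with more than one point. Either $\Theta$ is closed in $\mathbb R$, or $\Theta=M$ and $P$ is concentrated on $M$.

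### 2.1. Localization and modeling bias

Fix a point of estimation and weights $w_i^{(k)}\in[0,1]$, $k=1,\dots,K$, with $N_k=\sum_iw_i^{(k)}>0$.

**(C2)** The weights are nondecreasing in $k$, and $N_{k-1}\le uN_k$ for some $u<1$.

Both conditions are assumed throughout. The weak estimate $\widetilde\theta_k$ maximizes the weighted likelihood over $\Theta$. It is the point of $\Theta$ nearest to $N_k^{-1}\sum_iw_i^{(k)}Y_i$. As in [2], the modeling bias of window $k$ relative to $\theta\in\Theta$ is
$$\Delta_k(f,\theta)=\sum_{i:\,w_i^{(k)}>0}\log\mathbf E_\theta\frac{p^2(Y,f(X_i))}{p^2(Y,\theta)} .$$
It is nondecreasing in $k$, and it vanishes exactly when $f=\theta$ on the window. We write $\xi_k=N_k\mathcal K(\widetilde\theta_k,\theta)$.

**Lemma 2.1.** *If $\Delta_k(f,\theta)\le\Delta$, then*
$$\mathbf P_f(\xi_l>z)\le De^{-\lambda z},\qquad l\le k,\ z>0,\tag{2.1}$$
*in each of the following cases:*

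(a) *$\Delta=0$, $\lambda=1$ and $D=2$;*

(b) *$\lambda=1/2$ and $D=(2e^\Delta)^{1/2}$;*

(c) *$\Theta$ is compact, $\psi$ is finite on $\mathbb R$, and $0<\lambda<1$. Here $D$ depends only on $\lambda$, $\Delta$, $\Theta$ and the family.*

*Proof.* Case (a) is the bound of Polzehl and Spokoiny [10], restated in [2], Theorem 2.2. Projecting the weighted mean onto $\Theta$ can only decrease $\xi_l$.

The likelihood ratio of $\mathbf P_f$ to $\mathbf P_\theta$ on window $k$ has second moment at most $e^\Delta$. So (b) follows from (a) and the Cauchy–Schwarz inequality, as in [2], Theorem 2.5.

For (c), put $\eta=C(\theta)$ and $\eta'=C(\theta')$. For $q>1$,
$$\log\mathbf E_\theta\{p(Y,\theta')/p(Y,\theta)\}^q=\psi(\eta+q(\eta'-\eta))-q\psi(\eta')+(q-1)\psi(\eta).$$
On a compact set this lies between two positive multiples of $(\eta-\eta')^2$. Hence the $q$th moment of the likelihood ratio is at most $e^{c_q\Delta}$. Apply Hölder's inequality with $1/q=1-\lambda$. □

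### 2.2. The price of aggregation

Fix $r>0$. By Lemma 2.1, an oracle that knows a window with small modeling bias keeps $\mathbf E_f\xi_k^r$ bounded. For an arbitrary estimate $\widehat\theta$ with values in $\Theta$, we therefore define
$$\mathcal R_\Delta(\widehat\theta)=\max_{k\le K}\ \sup_{(f,\theta):\,\Delta_k(f,\theta)\le\Delta}\big\{\mathbf E_f|N_k\mathcal K(\widehat\theta,\theta)|^r\big\}^{1/r}.$$

Lower bounds are stated for *doubling windows*. Here window $k$ gives weight one to the $N_k=m2^{k-1}$ nearest design points and weight zero to the others. We then write
$$n=N_K,\qquad L=\log(n/m),\qquad\Psi_\Delta(m,K)=\inf_{\widehat\theta}\mathcal R_\Delta(\widehat\theta),$$
and call $\Psi_\Delta$ the *price of aggregation*. Clearly $\Psi_0\le\Psi_\Delta$. The estimate $\widetilde\theta_1$, which does not adapt at all, has $\mathcal R_\Delta(\widetilde\theta_1)=O(n/m)$.

### 2.3. Asymmetry of the divergence

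With all parameters ranging over $\Theta$, put
$$\Omega(s)=\sup\{\mathcal K(\theta',\theta):\mathcal K(\theta,\theta')\le s\},\qquad A=\sup_{\theta\ne\theta'}\frac{\mathcal K(\theta',\theta)}{\mathcal K(\theta,\theta')},\qquad\varkappa^2=\frac{\sup I}{\inf I}.$$
These quantities may be infinite. We have $A\ge1$ and $\Omega(s)\le As$. In convex optimization, $1/A$ is known as the symmetry coefficient; see Bauschke, Bolte and Teboulle [1].

The next lemma replaces the triangle inequality. It needs no bound on the Fisher information.

**Lemma 2.2.** *Let $x,t,\theta\in\Theta$ satisfy $\mathcal K(x,t)\le a$ and $\mathcal K(x,\theta)\le a'$. Then, for every $\varrho>0$,*
$$\mathcal K(t,\theta)\le(1+\varrho)\,\Omega(a+a'/\varrho)+\varrho a+a'.$$

*Proof.* Define $y$, between $\theta$ and $t$, by $(1+\varrho)C(y)=C(\theta)+\varrho C(t)$. The form of the densities shows that
$$J=\mathcal K(v,\theta)+\varrho\mathcal K(v,t)-(1+\varrho)\mathcal K(v,y)$$
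does not depend on $v$. This is the usual identity for geometric mixtures; cf. van Erven and Harremoës [15].

Taking $v=x$ gives $J\le\varrho a+a'$. Taking $v=y$ gives $\mathcal K(y,t)\le J/\varrho$, so $\mathcal K(t,y)\le\Omega(a+a'/\varrho)$. Taking $v=t$ gives $\mathcal K(t,\theta)=(1+\varrho)\mathcal K(t,y)+J$. □

**Lemma 2.3.** *We have $A\le\varkappa$. Moreover, let $\theta_0,\dots,\theta_p\in\Theta$, and let $d_j$ be the divergence between $\theta_{j-1}$ and $\theta_j$, taken in either order. Then*
$$\mathcal K(\theta_0,\theta_p)\le2\varkappa\Big(\sum_jd_j^{1/2}\Big)^2.\tag{2.2}$$

*Proof.* Assume $\varkappa<\infty$. Taylor's formula gives
$$\mathcal K(\theta+h,\theta)=h^2\!\int_0^1(1-s)I(\theta+sh)\,ds,\qquad\mathcal K(\theta,\theta+h)=h^2\!\int_0^1sI(\theta+sh)\,ds.\tag{2.3}$$
The positive and negative parts of $1-s-\varkappa s$ have integrals $1/(2+2\varkappa)$ and $\varkappa^2/(2+2\varkappa)$ over $[0,1]$. Therefore $\int_0^1(1-s-\varkappa s)I(\theta+sh)\,ds\le0$, which proves $A\le\varkappa$.

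Next, $|\theta_j-\theta_{j-1}|^2\le2d_j/\inf I$. Since $\psi''(C(\theta))=1/I(\theta)$, also $|C(\theta_j)-C(\theta_{j-1})|^2\le2d_j\sup I$. Sum the square roots and use $\mathcal K(\theta_0,\theta_p)\le|\theta_p-\theta_0|\,|C(\theta_p)-C(\theta_0)|$. □

In the next two examples $P(dy)=e^{-\phi(y)}dy$ and $M=\mathbb R$. Integration by parts gives
$$\mathbf E_\theta\phi'(Y)=C(\theta),\quad\mathbf E_\theta(Y-\theta)\{\phi'(Y)-\phi'(\theta)\}=1,\quad\operatorname{Var}_\theta\phi'(Y)=\mathbf E_\theta\phi''(Y).\tag{2.4}$$

**Example 2.1** (*Two-piece normal family*). Fix $\varkappa\ge1$. Let $\phi(y)=y^2/2$ for $y\le0$ and $\phi(y)=y^2/(2\varkappa^2)$ for $y\ge0$. The slopes of $\phi'$ lie in $[\varkappa^{-2},1]$. So (2.4) yields $1\le\operatorname{Var}_\theta Y\le\varkappa^2$ and $|C(\theta)-\phi'(\theta)|\le\varkappa$. Consequently,
$$|\mathcal K(x,y)-B(x,y)|\le2\varkappa|x-y|,\qquad B(x,y):=\phi(x)-\phi(y)-\phi'(y)(x-y).\tag{2.5}$$
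For $a>0$ we have $B(ax,ay)=a^2B(x,y)$, and
$$B(\varkappa,-1)=1+\varkappa,\quad B(-1,\varkappa)=1+\frac1\varkappa,\quad B(0,-1)=B(\varkappa,0)=\frac12,\quad B(-1,3\varkappa)\le8.\tag{2.6}$$
Letting $a\to\infty$ shows that $A=\varkappa$ for $\Theta=\mathbb R$. So the first assertion of Lemma 2.3 is sharp.

**Example 2.2** (*Finite $A$ with infinite $\varkappa$*). Let $\phi(y)=y^4/4$ and $\Theta=\mathbb R$. Since $y^2+y\theta+\theta^2\ge\max\{3\theta^2,(y-\theta)^2\}/4$, the second identity in (2.4) gives $I(\theta)\ge\max\{3\theta^2/4,1/2\}$. By (2.4) and the Cauchy–Schwarz inequality, $I(\theta)\le3\mathbf E_\theta Y^2\le3\theta^2+6$. Thus $I(\theta)\asymp1+\theta^2$ and $\varkappa=\infty$. The norms $\int_0^1s|g|$ and $\int_0^1(1-s)|g|$ are equivalent on quadratic polynomials $g$, so (2.3) gives $A<\infty$.

## 3. Description of the method

### 3.1. Backward aggregation

Given critical values $\mathfrak z_k\ge0$, consider the confidence intervals
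$$\mathcal E_k=\{t\in\Theta:N_k\mathcal K(\widetilde\theta_k,t)\le\mathfrak z_k\}.$$

1. *Initialization:* $\widehat\theta_K=\widetilde\theta_K$.
2. *Backward step:* for $k=K-1,\dots,1$, put $\widehat\theta_k=\gamma_k\widetilde\theta_k+(1-\gamma_k)\widehat\theta_{k+1}$. Here $\gamma_k$ is the smallest number in $[0,1]$ for which $\widehat\theta_k\in\mathcal E_k$.
3. *Output:* $\widehat\theta=\widehat\theta_1$.

Thus $\widehat\theta_k$ is the projection of $\widehat\theta_{k+1}$ onto $\mathcal E_k$, and $\widehat\theta$ is a convex combination of the weak estimates. A single step is a limited translation rule in the spirit of Efron and Morris [6]. The use of the whole sequence of intervals is close to the rule of Goldenshluger and Nemirovski [7].

Our standard choice of critical values is
$$\mathfrak z_k=\mu\log(N_K/N_k),\qquad\mu>r/\lambda,\tag{3.1}$$
with $\lambda$ from Lemma 2.1. Any $\mu>2r$ works for every family and every $\Delta$.

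### 3.2. The forward procedure

For comparison we recall SSA [2], denoted here by $\check\theta=\check\theta_K$. It sets $\check\theta_1=\widetilde\theta_1$ and
$$\check\theta_k=\gamma_k\widetilde\theta_k+(1-\gamma_k)\check\theta_{k-1},\qquad\gamma_k=K_{\rm ag}\big(N_k\mathcal K(\widetilde\theta_k,\check\theta_{k-1})/\mathfrak z_k\big),$$
with constants $\mathfrak z_k>0$. The kernel $K_{\rm ag}$ takes values in $[0,1]$. It equals one on $[0,b]$ for some fixed $b>0$ and vanishes on $(1,\infty)$. The critical values are calibrated by the "propagation" condition, which requires
$$\max_k\mathbf E_\theta|N_k\mathcal K(\widetilde\theta_k,\check\theta_k)|^r\tag{3.2}$$
to stay below a prescribed constant when $f\equiv\theta$.

## 4. Applications to classification and volatility

This section uses doubling windows. The proofs rely on Section 5 and are given in the Appendix.

### 4.1. Binary responses

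Let $P_\theta$ be the Bernoulli law and $\Theta=[\varepsilon,1-\varepsilon]$. Small $\varepsilon$ allows regions in which one class is nearly absent. Here $\varkappa^2\asymp1/\varepsilon$, so the bound of [2] is polynomial in $1/\varepsilon$. The true dependence is logarithmic over a wide range.

**Theorem 4.1.** *Put $H=\log\{L/(m\varepsilon)\}$.*

(i) *Let $K\to\infty$, with $m$ and $\varepsilon$ varying so that $m/L\to\infty$, $H\to\infty$ and $\log H=o(L)$. Then*
$$\Psi_0(m,K)=(1+o(1))\,rLH,$$
*and $\Psi_\Delta(m,K)\le(2+o(1))rLH$ for every fixed $\Delta$. In particular, if $\varepsilon=1/n$ and $m/L\to\infty$, then $\Psi_0(m,K)=(1+o(1))\,r\log^2(n/m)$.*

(ii) *For fixed $m$ and $K\ge2$, we have $\liminf_{\varepsilon\to0}\Psi_0(m,K)\ge e^{-1/r}n/(8m)$.*

By (ii), without any restriction on the class probabilities, no estimate improves on the order of $\mathcal R_0(\widetilde\theta_1)$.

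It is suggested in [2], Section 3.3.1, that (3.2) be checked only at $\theta=1/2$. The next result shows that this check is not sufficient.

**Theorem 4.2.** *Let $K\to\infty$, with $\varepsilon=1/n$, $m\le\sqrt n$ and $m/L\to\infty$.*

(i) *For $\mathfrak z_k=96rL/b$, the quantity (3.2) at $\theta=1/2$ tends to zero.*

(ii) *For any critical values with $\max_k\mathfrak z_k=O(L)$, the supremum of (3.2) over $\Theta$ tends to infinity. Moreover, $\mathcal R_0(\check\theta)\ge cn/m$ for some $c>0$ and all large $K$.*

### 4.2. Volatility

Let $P_\theta$ be the gamma law with known shape $\nu$ and mean $\theta\in\Theta=(0,\infty)$. Squared centered Gaussian observations correspond to $\nu=1/2$. The divergence
$$\mathcal K(x,\theta)=\nu\{x/\theta-1-\log(x/\theta)\}$$
is a multiple of Stein's loss.

**Theorem 4.3.** *Fix $m$. There are positive constants $c$ and $c'$, depending on $r$, $\nu$ and $m$, such that for all large $K$,*
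$$c\,n^{r/(r+\nu m)}\le\Psi_0(m,K)\le c'\,n^{r/(r+\nu m)}\log n .$$

## 5. Theoretical properties of the method and lower bounds

### 5.1. "Oracle" results

We begin with a bound that holds for every realization of the data. For $\varrho>0$ define
$$\Phi_k=(1+\varrho)N_k\,\Omega\Big(\frac{\mathfrak z_k+\xi_k/\varrho}{N_k}\Big)+\varrho\mathfrak z_k+\xi_k .$$

**Theorem 5.1.** *For every $\theta\in\Theta$, $k\le K$ and $\varrho>0$, the backward aggregate satisfies*
$$N_k\mathcal K(\widehat\theta,\theta)\le\max\Big\{\Phi_k,\ \max_{l<k}\frac{N_k}{N_l}\,\xi_l\mathbf 1(\xi_l>\mathfrak z_l)\Big\}.$$

*Proof.* Since $\widehat\theta_k\in\mathcal E_k$, Lemma 2.2 with $x=\widetilde\theta_k$ gives $N_k\mathcal K(\widehat\theta_k,\theta)\le\Phi_k$.

For $l<k$, the projection $\widehat\theta_l$ lies between $\widehat\theta_{l+1}$ and any given point of $\mathcal E_l$. Take this point to be $\theta$ if $\xi_l\le\mathfrak z_l$, and $\widetilde\theta_l$ otherwise. By convexity,
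$$\mathcal K(\widehat\theta_l,\theta)\le\max\{\mathcal K(\widehat\theta_{l+1},\theta),\ N_l^{-1}\xi_l\mathbf 1(\xi_l>\mathfrak z_l)\}.$$
Iterate down to $l=1$. □

**Corollary 5.2.** *Let $\Delta_k(f,\theta)\le\Delta$, and use the critical values (3.1). Then*
$$\mathbf E_f|N_k\mathcal K(\widehat\theta,\theta)|^r\le\mathbf E_f\Phi_k^r+c_0\qquad\text{for all }\varrho>0,\tag{5.1}$$
$$\mathbf E_f|N_k\mathcal K(\widehat\theta,\theta)|^r\le A^r(\sqrt{\mathfrak z_k}+c_0)^{2r}+c_0,\tag{5.2}$$
*where $c_0$ depends only on $r,\mu,u,\lambda$ and $D$.*

*Proof.* Choose $\lambda'\in(r/\mu,\lambda)$. By (2.1),
$$\mathbf E_f\,\xi_l^r\mathbf 1(\xi_l>\mathfrak z_l)\le e^{-\lambda'\mathfrak z_l}\,\mathbf E_f\,\xi_l^re^{\lambda'\xi_l}\le c\,(N_l/N_K)^{\lambda'\mu}.$$
Multiply by $(N_k/N_l)^r$ and sum over $l<k$. The sum is bounded by a convergent geometric series, because $\lambda'\mu>r$. This proves (5.1).

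If $A<\infty$, then $\Phi_k\le A(\mathfrak z_k+2\xi_k+2\varrho\mathfrak z_k+\xi_k/\varrho)$. Theorem 5.1 holds for all $\varrho$ at once, so we may replace $\Phi_k$ there by $A(\sqrt{\mathfrak z_k}+\sqrt{2\xi_k})^2$. Now (5.2) follows from (2.1) and Minkowski's inequality in $L^{\max(2r,1)}$. □

**Remark 5.1.** Since $A\le\varkappa$, inequality (5.2) reduces the factor $\varkappa^4$ obtained from the proofs in [2] to $\varkappa$. It does not require compactness of $\Theta$ or a lower bound on $N_{k-1}/N_k$. It also covers Example 2.2.

### 5.2. The exact price

The lower bounds on the price rest on a two-point argument of the type introduced by Lepski [8] and Brown and Low [4]. See Duchi and Ruan [5] for a version with general losses.

**Lemma 5.3.** *Consider doubling windows. Let $t$ lie strictly between $\theta_0,\theta_1\in\Theta$, and let $Z=\sum_i\log\{p(Y_i,\theta_1)/p(Y_i,\theta_0)\}$, where the sum is over the first window. Then, for every $z$,*
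$$\Psi_0(m,K)^r\ge\frac{\mathbf P_{\theta_1}(Z\le z)}{\{m\mathcal K(t,\theta_1)\}^{-r}+e^{z-rL}\{m\mathcal K(t,\theta_0)\}^{-r}} .$$

*Proof.* Let $\mathbf P_0$ correspond to $f\equiv\theta_0$. Let $\mathbf P_1$ correspond to $f=\theta_1$ on the first window and $f=\theta_0$ elsewhere. Then $d\mathbf P_1/d\mathbf P_0=e^Z$.

Take any estimate, write $R$ for its value of $\mathcal R_0$, and let $G$ be the event that it falls on the same side of $t$ as $\theta_1$. Markov's inequality, applied with $k=K$ and with $k=1$, gives
$$\mathbf P_0(G)\le R^r\{n\mathcal K(t,\theta_0)\}^{-r},\qquad\mathbf P_1(G^c)\le R^r\{m\mathcal K(t,\theta_1)\}^{-r}.$$
Finally, $\mathbf P_1(Z\le z)\le\mathbf P_1(G^c)+e^z\mathbf P_0(G)$. □

We can now state the main result.

**Theorem 5.4.** *Fix a family and an interval $\Theta$ satisfying* (C1). *Put $\Psi^*_\Delta(K)=\sup_m\Psi_\Delta(m,K)$. Then*
$$\lim_{K\to\infty}\frac{\Psi_0^*(K)}L=rA\in[r,\infty].$$
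*For every fixed $\Delta>0$, all limit points of $\Psi^*_\Delta(K)/L$ lie in $[rA,2rA]$. If $\Theta$ is compact and $\psi$ is finite on $\mathbb R$, the limit is $rA$ for every $\Delta$. In particular, $\Psi^*_\Delta(K)=O(L)$ if and only if $A<\infty$.*

*Proof.* Since $\mathfrak z_k\le\mu L$, inequality (5.2) gives $\limsup\Psi^*_\Delta(K)/L\le\mu A$ for every $\mu>r/\lambda$. The three cases of Lemma 2.1 yield the three upper bounds.

For the lower bound, fix $\theta_0\ne\theta_1$, a point $t$ strictly between them, and $\beta\in(0,1)$. Put
$$m=\lfloor\beta rL/\mathcal K(\theta_1,\theta_0)\rfloor,\qquad z=(1+\beta)rL/2.$$
By the law of large numbers, $\mathbf P_{\theta_1}(Z\le z)\to1$. Also $e^{z-rL}\to0$. Lemma 5.3 therefore gives
$$\liminf_{K\to\infty}\frac{\Psi_0^*(K)}L\ge\beta r\,\frac{\mathcal K(t,\theta_1)}{\mathcal K(\theta_1,\theta_0)} .$$
Let $\beta\to1$ and $t\to\theta_0$, and take the supremum over $\theta_0$ and $\theta_1$. □

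**Remark 5.2.** The least favorable windows above have size of order $L$. For fixed compact $\Theta$ we have $\Omega(s)/s\to1$ as $s\to0$, so much larger windows do not feel the asymmetry. In Theorem 4.1, where $\Theta$ grows with $n$, it affects windows of polynomial size as well.

### 5.3. Forward aggregation is not optimal

The last result shows that the factor $\varkappa$ cannot be improved, even with $N_1=1$. It also shows that no tuning of SSA attains this order.

**Theorem 5.5.** *Consider the family of Example 2.1 with fixed $\varkappa\ge1$, the interval $\Theta=[-L,L]$, and doubling windows with $m=1$. As $K\to\infty$,*
$$\Psi_0(1,K)=(1+o(1))\,r\varkappa L,$$
*whereas SSA with the best critical values satisfies*
$$\Big(\frac b{32}-o(1)\Big)r\varkappa^2L\le\inf_{\mathfrak z_2,\dots,\mathfrak z_K}\mathcal R_0(\check\theta)\le\Big(\frac{864}b+o(1)\Big)r\varkappa^2L .$$

**Remark 5.3.** SSA pays for the asymmetry twice. It needs critical values of order $\varkappa L$ to move away from an unlucky initial estimate. Two accepted steps of that size can then produce a loss of order $\varkappa^2L$. The proof also shows that boundedness of (3.2) over $\Theta$ forces $\max_k\mathfrak z_k\ge r\varkappa L/8$ for large $K$. So the constants in Theorem 5.1 of [2] must depend on $\varkappa$, as they do in its proof.

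## APPENDIX: PROOFS OF THEOREMS 5.5 AND 4.1–4.3

### A.1. Proof of Theorem 5.5

*The optimal price.* The upper bound is (5.2) with $A\le\varkappa$ and $\mu\downarrow r$.

For the lower bound, fix $\beta\in(0,1)$ and define $a>0$ by $(1+1/\varkappa)a^2=\beta rL$. Apply Lemma 5.3 with
$$\theta_1=-a,\qquad\theta_0=\varkappa a,\qquad t=\beta\varkappa a,\qquad z=(1+\beta)rL/2.$$
By (2.5) and (2.6), under $\theta_1$ the variable $Z$ has mean $\beta rL+O(\sqrt L)$ and variance $O(L)$. Both divergences in the lemma are of order $L$. Hence $\Psi_0\ge(1-o(1))a^2B(\beta\varkappa,-1)$. Letting $\beta\to1$ gives the constant $r\varkappa$.

*Lower bound for SSA.* It suffices to consider critical values and a sequence of values of $K$ along which $\mathcal R_0(\check\theta)/L$ has a finite limit.

All functions $f$ used below are uniformly $O(\sqrt L)$, so they take values in $\Theta$ for large $K$. Let $\bar f_l$ be the average of $f$ over window $l$. The variances of the sample means of the windows add up to at most $2\varkappa^2$. So the event
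$$G_f=\Big\{\max_l|\widetilde\theta_l-\bar f_l|\le L^{1/4}\Big\}$$
has $\mathbf P_f$-probability tending to one. By (2.5), if $x,y=O(\sqrt L)$ and each is perturbed by at most $L^{1/4}$, the divergence between the perturbed points is $B(x,y)+o(L)$.

*Step 1.* We claim that, for each fixed $j$ and all large $K$,
$$\frac{\mathfrak z_k}{N_k}>\frac{r\varkappa L}{16N_j}\qquad\text{for some }k>j.\tag{A.1}$$
Suppose that this fails along a subsequence, and put $a^2=rL/(16N_j)$. Let $f=-a$ on window $j$ and $f=\theta_0:=3\varkappa a$ elsewhere. Then $\bar f_k\ge\varkappa a$ for $k>j$.

On $G_f$ we have $|\check\theta_j+a|\le L^{1/4}$, because $\check\theta_j$ is a convex combination of $\widetilde\theta_1,\dots,\widetilde\theta_j$. Thus, for all $k>j$,
$$\mathcal K(\widetilde\theta_k,\check\theta_j)\ge(1+\varkappa)a^2-o(L)>\varkappa a^2\ge\mathfrak z_k/N_k .$$
By induction, every later step has $\gamma_k=0$, and so $\check\theta=\check\theta_j<0$ on $G_f$.

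Under $\mathbf P_f$, the log-likelihood ratio of $\mathbf P_f$ to the homogeneous model $\mathbf P_{\theta_0}$ has variance $O(L)$. By (2.6), its mean is at most $8N_ja^2+o(L)=rL/2+o(L)$. It is therefore at most $3rL/4$ with probability tending to one, and
$$\mathbf P_{\theta_0}(G_f)\ge(1-o(1))e^{-3rL/4}.$$
On $G_f$, both $n\mathcal K(\check\theta,\theta_0)$ and $n\mathcal K(\widetilde\theta_K,\check\theta)$ exceed $n=e^L$. The first bound gives $\mathcal R_0(\check\theta)\ge(1-o(1))e^{L/4}$. This is a contradiction, so (A.1) holds. The second bound shows that boundedness of (3.2) also implies (A.1). With $j=1$, this is the assertion made in Remark 5.3.

*Step 2.* Any sequence of averages $\bar f_l=O(\sqrt L)$ can be realized. Take $f=\bar f_1$ on the first window, and $f=2\bar f_l-\bar f_{l-1}$ on the points added at stage $l$.

Let $k=k(K)$ be given by (A.1) with $j=1$. Passing to a subsequence, we may assume that either $k\to\infty$ or $k$ is constant.

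Suppose that $k\to\infty$. Put $a^2=br\varkappa L/16$, so that $a^2\le b\mathfrak z_k/N_k$. Take $\bar f_l=-a$ for $l<k$ and $\bar f_l=0$ for $l\ge k$. On $G_f$ the divergence tested at stage $k$ is $a^2/2+o(L)$, so $\gamma_k=1$. Then $\check\theta$ is a convex combination of $\widetilde\theta_k,\dots,\widetilde\theta_K$, and $|\check\theta|\le L^{1/4}$. Since $f=-a$ on window $k-1$, we get $\mathcal R_0(\check\theta)\ge(1/2-o(1))N_{k-1}a^2$. This contradicts $\mathcal R_0(\check\theta)=O(L)$.

Hence $k$ is constant. Apply (A.1) with $j=k$ to obtain an index $k'>k$. Put $a^2=br\varkappa L/(16N_k)$, which is at most both $b\mathfrak z_k/N_k$ and $b\mathfrak z_{k'}/N_{k'}$. Take
$$\bar f_l=-a\quad(l<k),\qquad\bar f_l=0\quad(k\le l<k'),\qquad\bar f_l=\varkappa a\quad(l\ge k').$$
On $G_f$ we have $\gamma_k=1$ as before, and hence $|\check\theta_{k'-1}|\le L^{1/4}$. By (2.6), the divergence tested at stage $k'$ is again $a^2/2+o(L)$. So $\gamma_{k'}=1$ and $|\check\theta-\varkappa a|\le L^{1/4}$. Therefore
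$$\mathcal R_0(\check\theta)\ge(1-o(1))N_{k-1}(1+\varkappa)a^2\ge(1-o(1))\,br\varkappa^2L/32 .$$

*Upper bound for SSA.* Take all critical values equal to $\mathfrak z=48r\varkappa L/b$, and let $f=\theta$ on window $k$. The event $G=\{\max_{l\le k}\xi_l\le4rL\}$ fails with probability at most $2Ke^{-4rL}$. On $G$, inequality (2.2) gives
$$N_l\mathcal K(\widetilde\theta_l,\widetilde\theta_{l-1})\le2\varkappa(1+\sqrt2)^2\,4rL\le48r\varkappa L,\qquad2\le l\le k.\tag{A.2}$$
By induction, $\check\theta_l=\widetilde\theta_l$ for all $l\le k$.

Convexity gives $N_l\mathcal K(\check\theta_l,\check\theta_{l-1})\le\mathfrak z$ for every $l$, as in [2], Theorem 5.3. A second use of (2.2) then yields
$$N_k\mathcal K(\check\theta,\theta)\le2\varkappa(\sqrt{\xi_k}+3\sqrt{\mathfrak z})^2\qquad\text{on }G.$$
Starting the chain from $\check\theta_1=\widetilde\theta_1$ instead gives the bound $2\varkappa e^L(\sqrt{\xi_1}+3\sqrt{\mathfrak z})^2$, which holds everywhere. By the Cauchy–Schwarz inequality, $G^c$ contributes $o(1)$ to the $r$th moment. Hence $\mathcal R_0(\check\theta)\le(18+o(1))\varkappa\mathfrak z$. □

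### A.2. Proof of Theorem 4.1

Let $h^2=(\sqrt\theta-\sqrt{\theta'})^2+(\sqrt{1-\theta}-\sqrt{1-\theta'})^2$. It is standard that $h^2\le\mathcal K(\theta,\theta')$. We also use
$$x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2,\qquad x>0;$$
cf. Birgé and Massart [3]. To verify it, view the right side minus the left side as a function of $y=\sqrt x$. It vanishes together with its derivative at $y=1$. Its second derivative is $-4\log y$ for $y<1$ and $6-4/y-2/y^2$ for $y>1$, and both are positive.

The likelihood ratio of $P_{\theta'}$ to $P_\theta$ is at most $(1+h/\sqrt\varepsilon)^2$. Hence
$$\Omega(s)\le2s\{1+\log(1+\sqrt{s/\varepsilon})\}.$$
For $H\ge0$ and every $k$, it follows that
$$N_k\Omega(x/N_k)\le x\{H+2+2\sqrt{x/L}\}.$$
Insert $x=\mu L+\xi_k/\varrho$. By (2.1), uniformly in $k$ and in the admissible pairs $(f,\theta)$,
$$(\mathbf E_f\Phi_k^r)^{1/r}\le\{(1+\varrho)\mu+o(1)\}LH .$$
Apply (5.1), and let $\varrho\downarrow0$ and $\mu\downarrow r/\lambda$. Cases (a) and (b) of Lemma 2.1 give the two upper bounds in (i).

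For the lower bound, fix $\beta\in(0,1)$ and take
$$\theta_1=\varepsilon,\qquad\theta_0=\beta rL/m,\qquad t=\beta\theta_0.$$
Then $\theta_0\to0$ and $t/\varepsilon\to\infty$. For large $K$, every realization satisfies $Z\le-m\log(1-\theta_0)\le z:=(1+\beta)rL/2$. Moreover,
$$m\mathcal K(t,\varepsilon)\ge mt\{\log(t/\varepsilon)-1\}=\beta^2rL\{H+O(1)\},$$
$$m\mathcal K(t,\theta_0)\ge m(\sqrt{\theta_0}-\sqrt t)^2=\beta(1-\sqrt\beta)^2rL .$$
Since $\log H=o(L)$, we have $e^{z-rL}=o(H^{-r})$. Lemma 5.3 gives $\Psi_0\ge(\beta^2-o(1))rLH$, and we let $\beta\to1$. If $\varepsilon=1/n$, then $H=L+\log L$. This completes (i).

For (ii), take $\theta_1=\varepsilon$, $\theta_0=1/(2m)$, $t=\theta_0/4$ and $z=1$. Then $Z\le1$ and $\mathcal K(t,\theta_0)\ge1/(8m)$. As $\varepsilon\to0$, we have $\mathcal K(t,\varepsilon)\to\infty$, and Lemma 5.3 gives the claim. □

### A.3. Proof of Theorem 4.2

(i) Let $\theta=1/2$. On the event $\{\max_l\xi_l\le4rL\}$, all weak estimates lie in $[1/4,3/4]$ for large $K$, because $L/m\to0$. On this interval $\varkappa\le2$. So (A.2) gives $\check\theta_k=\widetilde\theta_k$ for all $k$.

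The event fails with probability at most $2Ke^{-4rL}$. Also $\mathcal K\le\log n$ on $\Theta^2$, and $n\le e^{2L}$. Hence (3.2) is at most $2Ke^{-4rL}(2Le^{2L})^r$, which tends to zero.

(ii) Fix $s\ge16$ such that $\max_k\mathfrak z_k\le sL/2$, and let $f\equiv\theta_0=s/m$. The first window contains only zeros with probability tending to $e^{-s}$.

For $k\ge2$, consider the number of ones in window $k$ outside the first window. Its mean is at least $N_k\theta_0/2=s2^{k-2}$. By Chebyshev's inequality, all these counts are at least half their means with probability at least $1-8/s\ge1/2$.

The two events are independent. On their intersection, $\widetilde\theta_1=\varepsilon$ and $\widetilde\theta_k\ge\theta_0/4$ for $k\ge2$. Since $\theta_0/\varepsilon=se^L$,
$$N_k\mathcal K(\widetilde\theta_k,\varepsilon)\ge\frac{N_k\theta_0}4\Big\{L+\log\frac s4-1\Big\}>\frac{N_k\theta_0L}4\ge\mathfrak z_k .$$
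Thus SSA never moves, and $\check\theta=\varepsilon$. The last display gives $n\mathcal K(\widetilde\theta_K,\check\theta)\ge e^L$. Also $n\mathcal K(\check\theta,\theta_0)\ge(\sqrt{se^L}-1)^2\ge e^L$. Both bounds hold with probability at least $e^{-s}/3$ for large $K$, and $e^L=n/m$. □

### A.4. Proof of Theorem 4.3

Put $z=Lr\nu m/(r+\nu m)$ and
$$T=e^{z/(\nu m)}=e^{L-z/r}=(n/m)^{r/(r+\nu m)}.$$

For the lower bound, apply Lemma 5.3 with $\theta_1=1$, $\theta_0=T$ and $t=T/2$. Every realization satisfies $Z\le\nu m\log T=z$. Further, $\mathcal K(t,1)\ge\nu T/4$ for large $T$, and $\mathcal K(t,T)=\nu(\log2-1/2)$. Both terms of the denominator are $O(T^{-r})$, so $\Psi_0\ge cT$.

For the upper bound, suppose that $\mathcal K(\theta,\theta')\le s$. If $\theta'<\theta$, then (2.3) gives $\mathcal K(\theta',\theta)\le s$, because $I(\theta)=\nu/\theta^2$ is decreasing. If $\theta'>\theta$, then $\theta'/\theta\le e^{1+s/\nu}$, and Lemma 2.3 applies on $[\theta,\theta']$ with $\varkappa=\theta'/\theta$. Together, the two cases give
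$$\Omega(s)\le se^{1+s/\nu}.$$

Use the backward aggregate with all $\mathfrak z_k=z$, and take $\varrho=2r/\nu$. Then
$$\Phi_k^r\le c\,T^r(z+\xi_k)^re^{\xi_k/2}.$$
If $f=\theta$ on window $k$, Lemma 2.1(a) gives $\mathbf E_f\Phi_k^r=O(T^rL^r)$, and also
$$\sum_{l<k}(N_k/N_l)^r\,\mathbf E_f\,\xi_l^r\mathbf 1(\xi_l>z)=O\big(e^{rL}(1+z)^re^{-z}\big)=O(T^rL^r).$$
Theorem 5.1 now yields $\Psi_0=O(TL)$. □
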